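\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{alg}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\T}{\top}
\newcommand{\FF}{\hat{\mathbf{F}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\col}{col}

\title{An elementary convergence proof for social optimization\\ in regulated noncooperative games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by the use of gradient-free methods to regulate selfish agents, this paper revisits the theorem of Du, Meng and Hu on minimizing the social cost of a game from inexact Nash equilibria. A short, self-contained proof is given. The gradient of the smoothed cost is found by differentiating the upper limit of a one-dimensional integral, which replaces Stokes' theorem and approximation by smooth functions. The constraint is handled by expanding one square. The equilibrium error is absorbed into a square along every sample path, so it need not be separated into bias and noise. The argument covers exact and inexact equilibria at once. It gives the original bound with the constants $(4,8,20)$ replaced by $(2,2,4)$, for stepsizes up to twice as large.
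\end{abstract}

\section{Introduction}

In a noncooperative game each player minimizes a private cost, and the resulting Nash equilibrium (NE) may be expensive for the group. A regulator can move the equilibrium by setting prices or other parameters. Choosing them to minimize the total cost is a bilevel problem whose objective is in general neither convex nor differentiable, and which can be evaluated only by solving the game approximately.

Zeroth-order methods are well suited to such problems. Cui, Shanbhag and Yousefian \cite{CSY} combined smoothing over a ball with inexact solutions of a strongly monotone lower level. Qiu, Shanbhag and Yousefian \cite{QSY} added Moreau smoothing of the constraints. Du, Meng and Hu \cite{DMH} applied these tools to social optimization. Their main result \cite[Theorem 1]{DMH} bounds the average squared gradient of the smoothed objective along the iterates. Related inexact methods, with proximal or projected updates, have since been studied in \cite{PK,MEKT}.

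Written out in full, the proof in \cite{DMH} rests on three analytic components. The first is the formula for the gradient of a ball average \cite[Lemma 1]{FKM}, usually proved by Stokes' theorem for smooth functions and then extended by approximation \cite[Lemma 6.7]{Hazan}. The second is the smoothness theorem for Moreau envelopes \cite[Theorem 6.60]{Beck}. The third is a descent estimate with a perturbed stochastic gradient, carried out separately for inexact and exact equilibria. The shortest route that we know in the literature keeps the first two components and replaces the third by the biased-gradient lemma of Ajalloeian and Stich \cite[Section 4.1]{AS}. To use that lemma, one must first split the equilibrium error into its conditional mean and a centered part.

This paper keeps the usual scheme of descent followed by telescoping \cite{GL} and replaces each of the three components by a direct calculation.
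\begin{itemize}
\item[i)] A translated ball is described in polar coordinates about its \emph{old} center. The translation then appears only in a limit of integration, so the nonsmooth cost is never differentiated or approximated.
\item[ii)] One expansion of a square gives both the gradient of the penalty and its quadratic upper bound. Neither the theory of Moreau envelopes nor nonexpansiveness of the projection is used.
\item[iii)] The equilibrium error is grouped with the true gradient, and their cross term cancels before any expectation is taken. This proves both Theorem 1 and Corollary 2 of \cite{DMH}.
\end{itemize}
The origins of these elementary devices are given in Remark \ref{rem:credit}.

Section \ref{sec:pre} describes the problem and the two smoothings. Section \ref{sec:main} states the algorithm and the convergence theorem, and Section \ref{sec:con} concludes. The proofs are in the appendices. The algorithm is that of \cite{DMH}, where simulations can be found.

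\emph{Notations:} $\|\cdot\|$ is the Euclidean norm, $[N]:=\{1,\dots,N\}$, and $\col$ stacks vectors. The unit ball and unit sphere of $\R^n$ are $\mathbb B$ and $\mathbb S$, and $\E_\nu$ and $\E_u$ are averages over uniform $\nu\in\mathbb B$ and $u\in\mathbb S$. For a closed convex set $C$, $\Pi_C$ is the projection onto $C$ and $\dist(\cdot,C)$ is the distance to $C$.

\section{Problem formulation and preliminaries}\label{sec:pre}

We recall the model of \cite{DMH} and then state one lemma for each smoothing. The smoothing parameter $\xi>0$ is fixed throughout.

\subsection{Problem formulation}

\noindent\textbf{Low-level game.} Given the regulator's decision $\theta\in\R^n$, player $i\in[N]$ chooses $x_i\in X_i\subseteq\R^{d_i}$ to minimize $f_i(x,\theta)$, where $x=\col\{x_i\}_{i\in[N]}\in X:=X_1\times\dots\times X_N$. An NE is a profile at which no player gains by deviating alone. The pseudo-gradient of the game is $G(x,\theta):=\col\{\nabla_{x_i}f_i(x,\theta)\}_{i\in[N]}$.

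\medskip
\noindent\textbf{High-level optimization.} With $x(\theta)$ denoting the NE, the regulator solves
\[
\min_{\theta\in\Theta}F(\theta):=\sum_{i=1}^N F_i(\theta),\qquad F_i(\theta):=f_i(x(\theta),\theta).
\]

\begin{ass}\label{ass:1}
Each $X_i$ is nonempty, compact and convex, and $\Theta\subseteq\R^n$ is nonempty, closed and convex. Each $f_i$ is convex and continuously differentiable in $x_i$. For all $x,x'\in X$ and $\theta,\theta'\in\R^n$,
\begin{equation}\label{eq:lip}
|f_i(x,\theta)-f_i(x',\theta')|\le L_x\|x-x'\|+L_\theta\|\theta-\theta'\|.
\end{equation}
\end{ass}

\begin{ass}\label{ass:2}
For every $\theta$, the map $G(\cdot,\theta)$ is Lipschitz and $\mu$-strongly monotone, with $\mu>0$. For every $x\in X$, the map $G(x,\cdot)$ is $l_\theta$-Lipschitz.
\end{ass}

By convexity, the NEs are the solutions $x\in X$ of the variational inequality
\begin{equation}\label{eq:vi}
G(x,\theta)^\T(y-x)\ge0\qquad\text{for all }y\in X.
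\end{equation}
A variational inequality with a continuous, strongly monotone map on a nonempty closed convex set has exactly one solution \cite[Theorem 2.3.3]{FP}. Thus $x(\theta)$ is well defined. This fact, which is needed to pose the problem, is the only result that we import.

\begin{rem}
The constant $L_x$ in \eqref{eq:lip} is the one that appears in the statement of \cite[Theorem 1]{DMH}. There its existence is inferred from the other assumptions. We list it explicitly because it must be uniform in $\theta$, which is not automatic. For example, take $X_1=X_2=[-1,1]$, $f_1=(x_1-\sin\theta)^2$ and $f_2=x_2^2+\theta x_1$. All the other conditions hold, but $F_2(\theta)=\theta\sin\theta$ is not Lipschitz, and the constants in that theorem do not exist.
\end{rem}

\subsection{Randomized smoothness}

For $\varphi:\R^n\to\R$, let $\hat\varphi(\theta):=\E_\nu[\varphi(\theta+\xi\nu)]$ be its average over the ball of radius $\xi$ about $\theta$.

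\begin{lem}\label{lem:ball}
If $\varphi$ is $L$-Lipschitz, then $\hat\varphi$ is differentiable and, for all $\theta,h\in\R^n$,
\begin{align}
\nabla\hat\varphi(\theta)&=\frac n\xi\,\E_u[\varphi(\theta+\xi u)u],\label{eq:grad}\\
\hat\varphi(\theta+h)&\le\hat\varphi(\theta)+\nabla\hat\varphi(\theta)^\T h+\frac{nL}{2\xi}\|h\|^2.\label{eq:quad}
\end{align}
\end{lem}
\noindent The proof is in Appendix \ref{app:ball}.

\subsection{Moreau smoothness}

The constraint $\theta\in\Theta$ is replaced by the penalty $\hat\chi_\Theta(\theta):=\dist^2(\theta,\Theta)/(2\xi)$.

\begin{lem}\label{lem:dist}
For all $\theta,h\in\R^n$,
\[
0\le\hat\chi_\Theta(\theta+h)-\hat\chi_\Theta(\theta)-\frac1\xi(\theta-\Pi_\Theta(\theta))^\T h\le\frac{1}{2\xi}\|h\|^2.
\]
In particular, $\hat\chi_\Theta$ is differentiable, with gradient $(\theta-\Pi_\Theta(\theta))/\xi$.
\end{lem}
\noindent The proof is in Appendix \ref{app:dist}.

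\section{Main results}\label{sec:main}

The smoothed objective is $\FF:=\hat F+\hat\chi_\Theta$. As in \cite{DMH}, its optimal value $\FF^*:=\inf_{\R^n}\FF$ is taken to be finite; otherwise the bound below is vacuous.

\begin{alg}[\cite{DMH}]\label{alg}
Fix $\alpha>0$ and $\theta_0\in\Theta$. For $k=0,\dots,K-1$:
\begin{enumerate}
\item Draw $u_k$ uniformly from $\mathbb S$, independently of the past.
\item Obtain from the players approximations $y_k,y_k'\in X$ of $x(\theta_k)$ and $x(\theta_k+\xi u_k)$.
\item Set
\begin{align*}
\tilde v_k&=\frac n\xi\sum_{i=1}^N\big(f_i(y_k',\theta_k+\xi u_k)-f_i(y_k,\theta_k)\big)u_k,\\
\theta_{k+1}&=\theta_k-\alpha\Big(\tilde v_k+\frac1\xi\big(\theta_k-\Pi_\Theta(\theta_k)\big)\Big).
\end{align*}
\end{enumerate}
\end{alg}

The accuracy of step 2 is measured by any numbers $\varepsilon_k$ such that
\begin{equation}\label{eq:eps}
\E\|y_k-x(\theta_k)\|^2\le\varepsilon_k,\qquad \E\|y_k'-x(\theta_k+\xi u_k)\|^2\le\varepsilon_k.
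\end{equation}
The conditional and pathwise error bounds used in \cite{DMH} both imply \eqref{eq:eps}. In that paper, step 2 runs the distributed method of \cite{BG} over a strongly connected graph with doubly stochastic weights. Here any solver is allowed, so no assumption on a graph is needed.

\begin{lem}\label{lem:lip}
Under Assumptions \ref{ass:1} and \ref{ass:2}, each $F_i$ is Lipschitz with constant $L_xl_\theta/\mu+L_\theta$.
\end{lem}
\noindent The proof is in Appendix \ref{app:lip}. From now on, $L_F$ is any common Lipschitz constant of $F_1,\dots,F_N$.

\begin{thm}\label{thm}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold, and let $0<\alpha\le\frac{\xi}{2(nNL_F+1)}$. Then, for every $K\ge1$, the iterates of Algorithm \ref{alg} satisfy
\begin{equation}\label{eq:main}
\frac1K\sum_{k=0}^{K-1}\E\|\nabla\FF(\theta_k)\|^2
\le\frac{2(\FF(\theta_0)-\FF^*)}{\alpha K}
+2N^2n^2L_F^2\,\alpha\,\frac{nNL_F+1}{\xi}
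+\frac{4N^2L_x^2n^2}{\xi^2K}\sum_{k=0}^{K-1}\varepsilon_k.
\end{equation}
\end{thm}
\noindent The proof is in Appendix \ref{app:thm}.

Theorem 1 of \cite{DMH} is \eqref{eq:main} with the coefficients $4,8,20$ in place of $2,2,4$, under the stronger condition $\alpha\le\frac{\xi}{4(nNL_F+1)}$. It follows because all three terms are nonnegative. Setting $\varepsilon_k=0$ in \eqref{eq:main} gives exactly Corollary 2 of \cite{DMH}, the bound for exact equilibria. The rates stated there also follow.

\begin{cor}\label{cor}
In Theorem \ref{thm}, take $\alpha=\alpha_0/\sqrt K$, with $K$ large enough for the stepsize condition. Suppose that $t_k$ steps of the players' solver achieve $\varepsilon_k\le Cq^{t_k}$, where $q\in(0,1)$, and that $t_k\ge-s\ln(k+1)/\ln q$ for some $s\in[0,1)$. Then the left side of \eqref{eq:main} is $\mathcal O(K^{-1/2}+K^{-s})$. With exact equilibria it is $\mathcal O(K^{-1/2})$.
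\end{cor}
\noindent The proof is in Appendix \ref{app:cor}.

\begin{rem}
The update direction is $g+e+w$, where $g$ is the true gradient, $e$ is the equilibrium error and $w$ is the sampling noise. The vectors $e$ and $w$ depend on the same $u_k$, and $e$ need not have mean zero. In \cite{DMH}, the term $g^\T e$ is bounded by Young's inequality and the squared direction is split twice. To apply \cite{AS}, one introduces the conditional mean $b$ of $e$ and estimates the variance of $w+e-b$. Appendix \ref{app:thm} needs one splitting and no conditional mean of $e$. A careful use of the argument of \cite{AS} also yields the constants in \eqref{eq:main}, so the contribution here lies in the proof and not in the constants.
\end{rem}

\begin{rem}\label{rem:credit}
The statements of Lemmas \ref{lem:ball}--\ref{lem:lip} are known. Varying a star-shaped body through its radial function is classical in convex geometry \cite{Lutwak}. We have not seen it used to prove \eqref{eq:grad}, but claim no priority for it. The proof of Lemma \ref{lem:dist} condenses the familiar direct treatment of the squared distance; see \cite{HUL}. The proof of Lemma \ref{lem:lip} is the standard sensitivity argument, also used in \cite{DMH}, for a result that goes back at least to \cite{Dafermos}. Completing the square is how a conditional bias is handled in \cite{AS}, and pathwise descent estimates for unbiased gradients appear in \cite{GL}. Here the square is completed with the realized error itself.
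\end{rem}

\section{Conclusion}\label{sec:con}

The convergence theorem of \cite{DMH} has been proved in full using polar coordinates, elementary calculus and inner-product identities. Randomness enters only through one mean-zero term and two second moments. The same calculation therefore covers exact equilibria and any inexact solver whose mean-square error is controlled.

\appendix

\section{Proof of Lemma \ref{lem:ball}}\label{app:ball}

Fix $\theta$ and let $\|h\|<\xi$. The ball of radius $\xi$ about $\theta+h$ contains $\theta$ in its interior. The ray from $\theta$ in direction $u\in\mathbb S$ leaves this ball at distance
\[
\rho(h,u)=u^\T h+\sqrt{\xi^2-\|h\|^2+(u^\T h)^2},
\]
the positive solution of $\|\rho u-h\|=\xi$. The area of $\mathbb S$ is $n$ times the volume of $\mathbb B$, so polar coordinates about $\theta$ give
\[
\hat\varphi(\theta+h)=\frac{n}{\xi^n}\,\E_u\int_0^{\rho(h,u)}\varphi(\theta+ru)\,r^{n-1}\,dr.
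\]
The gradient of the inner integral in $h$ is $\varphi(\theta+\rho u)\rho^{n-1}\nabla_h\rho$. It is continuous in $(h,u)$ and $\mathbb S$ is compact, so we may differentiate under $\E_u$. At $h=0$ we have $\rho=\xi$ and $\nabla_h\rho=u$, which gives \eqref{eq:grad}.

Now let $h$ be arbitrary. By \eqref{eq:grad}, $\nabla\hat\varphi$ is $(nL/\xi)$-Lipschitz, so
\[
\big(\nabla\hat\varphi(\theta+th)-\nabla\hat\varphi(\theta)\big)^\T h\le\frac{nL}{\xi}\,t\|h\|^2\qquad(0\le t\le1).
\]
Integrating in $t$ gives \eqref{eq:quad}. \qed

\section{Proof of Lemma \ref{lem:dist}}\label{app:dist}

Put $p=\Pi_\Theta(\theta)$. For every $z\in\Theta$,
\[
\|\theta+h-z\|^2-\|\theta-p\|^2-2(\theta-p)^\T h=2(\theta-p)^\T(p-z)+\|h+p-z\|^2.
\]
The right side is nonnegative, by the optimality condition for $p$, and equals $\|h\|^2$ at $z=p$. Minimize over $z\in\Theta$ and divide by $2\xi$. \qed

\section{Proof of Lemma \ref{lem:lip}}\label{app:lip}

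Put $x=x(\theta)$ and $x'=x(\theta')$. By \eqref{eq:vi}, $G(x,\theta)^\T(x-x')\le0\le G(x',\theta')^\T(x-x')$. Hence
\begin{align*}
\mu\|x-x'\|^2&\le\big(G(x,\theta)-G(x',\theta)\big)^\T(x-x')\\
&\le\big(G(x',\theta')-G(x',\theta)\big)^\T(x-x')\le l_\theta\|\theta-\theta'\|\,\|x-x'\|.
\end{align*}
Thus $\|x-x'\|\le(l_\theta/\mu)\|\theta-\theta'\|$, and the claim follows from \eqref{eq:lip}. \qed

\section{Proof of Theorem \ref{thm}}\label{app:thm}

Put $\beta=(nNL_F+1)/\xi$, so that $2\alpha\beta\le1$. Fix $k$, let $v=\frac n\xi\big(F(\theta_k+\xi u_k)-F(\theta_k)\big)u_k$, and write
\[
g=\nabla\FF(\theta_k),\qquad e=\tilde v_k-v,\qquad w=v-\nabla\hat F(\theta_k).
\]
By Lemma \ref{lem:dist}, $\theta_{k+1}-\theta_k=-\alpha(g+e+w)$. Add the upper bounds of Lemma \ref{lem:ball}, with $\varphi=F$ and $L=NL_F$, and Lemma \ref{lem:dist}. Since $\|g+e+w\|^2\le2\|g+e\|^2+2\|w\|^2$, on every sample path
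\begin{align}
\frac2\alpha\big(\FF(\theta_{k+1})-\FF(\theta_k)\big)
&\le-2g^\T(g+e+w)+\alpha\beta\|g+e+w\|^2\notag\\
&\le-2g^\T(g+e+w)+\|g+e\|^2+2\alpha\beta\|w\|^2\notag\\
&=-\|g\|^2+\|e\|^2-2g^\T w+2\alpha\beta\|w\|^2.\label{eq:path}
\end{align}
All these terms are integrable. Indeed, $\tilde v_k$ is bounded by \eqref{eq:lip} and compactness of $X$, and $\dist(\theta_k,\Theta)\le\|\theta_k-\theta_0\|$, so by induction each $\theta_k$ is a bounded random vector.

Since $u_k$ has mean zero and is independent of $\theta_k$, formula \eqref{eq:grad} says that $w=v-\E[v\mid\theta_k]$. Therefore
\[
\E[g^\T w]=0,\qquad \E\|w\|^2\le\E\|v\|^2\le n^2N^2L_F^2.
\]
By \eqref{eq:lip} and \eqref{eq:eps},
\[
\E\|e\|^2\le\frac{n^2N^2L_x^2}{\xi^2}\,\E\Big[\big(\|y_k-x(\theta_k)\|+\|y_k'-x(\theta_k+\xi u_k)\|\big)^2\Big]\le\frac{4n^2N^2L_x^2}{\xi^2}\,\varepsilon_k.
\]
Take expectations in \eqref{eq:path} and average over $k=0,\dots,K-1$. The left side telescopes, and $\FF(\theta_K)\ge\FF^*$ gives \eqref{eq:main}. \qed

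\section{Proof of Corollary \ref{cor}}\label{app:cor}

The first two terms on the right of \eqref{eq:main} are $\mathcal O(K^{-1/2})$. The choice of $t_k$ gives $\varepsilon_k\le C(k+1)^{-s}$, so $\sum_{k<K}\varepsilon_k\le C\int_0^Kt^{-s}\,dt=CK^{1-s}/(1-s)$. The third term is thus $\mathcal O(K^{-s})$, and it vanishes for exact equilibria. \qed

\end{document}
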